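# Closest normal matrix missed! By how much?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the nearest normal matrix compute local minimizers, and these need not be global. We ask how much can be lost. Every local minimizer of the Frobenius distance from $A\in\mathbb C^{n\times n}$ to the normal matrices is optimal within a factor $4\sqrt{2n}+9/2$. The order $\sqrt n$ is exact: for even $n$, any factor below $\sqrt{n/2}$ is exceeded on an open set of inputs. We also show that the Frobenius error of every local minimizer is at most $C\sqrt n\log n$ times the *spectral* distance to normality, which is sharp up to the logarithm. Consequently, for a normal matrix plus Gaussian noise, all local minimizers are optimal within a factor $O(\log n)$ with high probability, whatever the eigenvalues and the noise level.

## 1. Introduction

The normal matrices, defined by $N^*N=NN^*$, are those that a unitary similarity can diagonalize. For $A\in\mathbb C^{n\times n}$, $n\ge2$, let $\nu_F(A)$ and $\nu_2(A)$ be the distances from $A$ to this set in the Frobenius and spectral norms. Computing $\nu_F(A)$ is a classical nearness problem [7, 12]. It amounts to minimizing, over unitary $Q$, the function

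$$f_A(Q)=\|A-N(Q)\|_F^2,\qquad N(Q)=Q\,\operatorname{diag}(Q^*AQ)\,Q^*.$$

Both the Jacobi-type methods of Gabriel [5] and Ruhe [14] and the Riemannian methods of Noferini and Zhukov [13] and Bierly [1] are local. Noferini and Zhukov prove that a generic input has finitely many local minimizers, and they measure experimentally how often several occur. They also exhibit a nonglobal one, about $4.8\%$ farther from the input than the best matrix they found [13, Example 3.9]. This suggests a question that, to our knowledge, has not been considered: *how far from optimal can a local minimizer be?*

The guarantees we know of concern particular choices of $Q$. The closest is due to László [10], who proved that a Schur basis satisfies $f_A(Q)\le n\,\nu_F(A)^2$. This covers descent methods started at a Schur basis, but not the random starts also used in [1, 13]. The randomized method of He and Kressner [6] is proved there to lose a factor $O(n^{3.5})$ with constant probability. Local minimizers of related functions of a single vector are studied in [11, 15].

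Let $\rho_n$ be the least constant such that $\|A-N\|_F\le\rho_n\,\nu_F(A)$ for every $A$ and every local minimizer $N$ of $\|A-X\|_F$ over normal $X$. We prove that

$$\sqrt{\tfrac2n\lfloor n^2/4\rfloor}\ \le\ \rho_n\ \le\ 4\sqrt{2n}+\tfrac92. \tag{1.1}$$

Thus every local minimizer satisfies László's bound up to a constant, and in general no better order holds. Our examples are essentially rank-two perturbations of normal matrices. Small stable rank is unavoidable, because every local minimizer also satisfies

$$\|A-N\|_F\le C\sqrt n\,\log n\;\nu_2(A). \tag{1.2}$$

Schur bases do not satisfy (1.2). Throughout, $C$ and $c$ denote positive absolute constants, whose values may change.

Section 2 reduces both upper bounds to estimates on a Lagrange multiplier. Section 3 proves (1.1). Section 4 proves (1.2) and applies it to noisy normal matrices. Section 5 records what remains open.

## 2. Local minimizers and their Lagrange multipliers

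We write $\langle X,Y\rangle=\Re\operatorname{tr}(Y^*X)$ and $[X,Y]=XY-YX$, and $\circ$ is the entrywise product. Call $Q\in U(n)$ a *second-order point* of $f_A$ if the gradient vanishes and the Hessian is positive semidefinite at $Q$. Equivalently,

$$f_A(Qe^{t\Omega})\ge f_A(Q)+O(|t|^3)\quad\text{for every skew-Hermitian }\Omega.$$

Suppose that $N$ is a local minimizer of the distance. By [13, Theorem 2.2], every unitary $Q$ that diagonalizes $N$ satisfies $N(Q)=N$ and is a local minimizer of $f_A$. In particular, it is a second-order point.

For Hermitian $Y$, define

$$g_Y(E)=\operatorname{tr}(Y[E^*,E])=\langle[E,Y],E\rangle .$$

This function vanishes on normal matrices. Since $E\mapsto[E,Y]$ is self-adjoint,

$$g_Y(X+E)=g_Y(X)+2\langle[X,Y],E\rangle+g_Y(E). \tag{2.1}$$

In particular,

$$g_Y(B)=2\langle[B,Y],F\rangle-\langle[F,Y],F\rangle\quad\text{whenever }B-F\text{ is normal}. \tag{2.2}$$

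Now let $B=D+R$, with $D$ diagonal, $R=[D,M]$ and $M$ Hermitian. If $D+E$ is normal, then (2.1) gives $-2\langle R,E\rangle=g_M(E)$. Hence

$$\|B-(D+E)\|_F^2=\|R\|_F^2+q(E),\qquad q(E):=\|E\|_F^2+g_M(E). \tag{2.3}$$

Matrices of this form are the $\Delta H$-matrices of Gabriel and Ruhe. Lemma 2.1 is essentially due to them [4, 14]; see also [13, Remark 2.9 and Lemma 3.3]. We give a proof that allows repeated diagonal entries.

**Lemma 2.1.** *Let $Q$ be a second-order point, and split $B=Q^*AQ$ into its diagonal part $D=\operatorname{diag}(d_1,\dots,d_n)$ and its off-diagonal part $R$. There is a unique Hermitian $M$ such that $R=[D,M]$ and $M_{jk}=0$ whenever $d_j=d_k$. Moreover,*

$$q(\Delta+[D,Y])\ge0 \tag{2.4}$$

*for every diagonal $\Delta$ and every $Y$ that is either Hermitian or skew-Hermitian.*

*Proof.* Let $\Omega=\zeta e_je_k^*-\bar\zeta e_ke_j^*$, with $j\neq k$ and $\zeta\in\mathbb C$. Passing from $Q$ to $Qe^{t\Omega}$ replaces $d_j,d_k$ by $d_j+h,d_k-h$, where $h=-t(\bar\zeta B_{jk}+\zeta B_{kj})+O(t^2)$. Therefore $f_A$ changes by

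$$-2\Re\big(\overline{(d_j-d_k)}\,h\big)-2|h|^2 .$$

If $d_j=d_k$, the second-order condition for all $\zeta$ forces $B_{jk}=B_{kj}=0$. Otherwise, the first-order condition says that $M_{jk}:=B_{jk}/(d_j-d_k)$ equals $\overline{M_{kj}}$.

For any skew-Hermitian $\Omega$, the matrix

$$X(t)=e^{-t\Omega}(D+t\Delta)e^{t\Omega}=D+t(\Delta+[D,\Omega])+O(t^2)$$

is normal, and $\|B-X(t)\|_F^2\ge f_A(Qe^{-t\Omega})\ge\|R\|_F^2+O(|t|^3)$. Comparison with (2.3) proves (2.4) for $Y=\Omega$. The Hermitian case follows from $q(iE)=q(E)$. ∎

We call $M$ the *multiplier* at $Q$, and we keep the notation of Lemma 2.1 from now on. Proposition 2.2 shows that the multiplier controls the loss.

**Proposition 2.2.** *If $Q$ is a second-order point and $B-F$ is normal, then*

$$\|A-N(Q)\|_F\le\tfrac52\|F\|_F+2\|[F,M]\|_F .$$

*Proof.* Taking $Y=M$ and $\Delta=0$ in (2.4) gives $q(R)\ge0$. By (2.1),

$$g_M(B)=\|R\|_F^2+q(R)\ge\|R\|_F^2 .$$

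Put $\alpha=\|F\|_F$ and $\beta=\|[F,M]\|_F$. We have $[B,M]=R+[R,M]$ and $\langle[R,M],F\rangle=\langle R,[F,M]\rangle$. Thus (2.2) yields

$$\|R\|_F^2\le2(\alpha+\beta)\|R\|_F+\alpha\beta .$$

This fails if $\|R\|_F>2(\alpha+\beta)+\alpha/2$. Finally, $\|R\|_F=\|A-N(Q)\|_F$. ∎

To bound $M$, we test (2.4) on directions supported on one row and the corresponding column.

**Lemma 2.3.** *Let $Q$ be a second-order point. Fix $j$ and $z\in\mathbb C^n$, and set $m_j=Me_j$, $x=(D-d_jI)z$ and $y=(D-d_jI)^*z$. Then $\|x\|=\|y\|$ and*

$$|m_j^*x|^2+|m_j^*y|^2\le2\|x\|^2+y^*My-x^*Mx. \tag{2.5}$$

*In particular, $|M_{jk}|\le1$ for all $j,k$.*

*Proof.* For $\delta\in\mathbb C$, let

$$E=\delta e_je_j^*+[D,ze_j^*+e_jz^*]=(x+\delta e_j)e_j^*-e_jy^* .$$

Since $x_j=y_j=0$,

$$\begin{aligned}
E^*E&=(\|x\|^2+|\delta|^2)e_je_j^*-\bar\delta e_jy^*-\delta ye_j^*+yy^*,\\
EE^*&=(x+\delta e_j)(x+\delta e_j)^*+\|y\|^2e_je_j^* .
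\end{aligned}$$

Using $M_{jj}=0$, we get

$$0\le q(E)=|\delta|^2+2\|x\|^2+y^*My-x^*Mx-2\Re\big(\bar\delta\,(m_j^*x+\overline{m_j^*y})\big).$$

Minimizing over $\delta$ bounds $|m_j^*x+\overline{m_j^*y}|^2$ by the right side of (2.5). Averaging this bound for $z$ and $iz$ gives (2.5). For the last claim, take $z=e_k$. ∎

The entrywise bound only gives $\|M\|_2\le\|M\|_F\le n$. In the next two sections we bring both norms down to about $\sqrt n$.

## 3. The worst local minimizer

### 3.1. An upper bound

In Theorem 3.1, the dimension enters only through the number of distinct eigenvalues.

**Theorem 3.1.** *Let $N$ be a local minimizer of $\|A-X\|_F$ over the normal matrices, with $s$ distinct eigenvalues. Then*

$$\|A-N\|_F\le\big(4\sqrt{2s}+\tfrac92\big)\,\nu_F(A).$$

*The same bound, with $s=n$, holds for $N=N(Q)$ whenever $Q$ is a second-order point with distinct $d_1,\dots,d_n$.*

*Proof.* In the first case, choose any unitary $Q$ that diagonalizes $N$. Let $\mu=\|M\|_2$, and let $v$ be a unit vector with $Mv=\pm\mu v$.

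We may assume that $v$ has at most one nonzero entry in each group of indices sharing the same $d_j$. In the second case this is automatic. In the first, we can replace $Q$ by $QU$ for any unitary $U$ commuting with $D$, which replaces $M$ by $U^*MU$ and $v$ by $U^*v$.

Fix $j$ with $v_j\neq0$, and put $u=v-v_je_j$. Then

$$\|u\|^2=1-|v_j|^2,\qquad m_j^*u=\pm\mu v_j,\qquad u^*Mu=\pm\mu(1-2|v_j|^2).$$

The vector $u$ vanishes on the group of $j$. Hence in Lemma 2.3 we can choose $z$ so that $x=u$ for the sign $+$, or $y=u$ for the sign $-$. In either case,

$$y^*My-x^*Mx\le\mu(1-|v_j|^2)-\mu(1-2|v_j|^2)=\mu|v_j|^2 .$$

Now (2.5) gives

$$\mu^2|v_j|^2\le2(1-|v_j|^2)+\mu|v_j|^2 .$$

Summing over the at most $s$ indices with $v_j\ne0$, we obtain $\mu^2-\mu\le2s-2$. Thus $\mu\le\sqrt{2s}+\frac12$. Apply Proposition 2.2 with $\|F\|_F=\nu_F(A)$, using $\|[F,M]\|_F\le2\mu\|F\|_F$. ∎

For almost every $A$, the second statement covers all second-order points [13, Lemma 3.3].

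**Remark 3.2.** No such bound holds over the real normal matrices. Let $A=\begin{bmatrix}\varepsilon&1\\-1&-\varepsilon\end{bmatrix}$ with $\varepsilon>0$. Real normal matrices near $N=\operatorname{diag}(\varepsilon,-\varepsilon)$ have real eigenvalues, so they are symmetric. Hence $N=(A+A^T)/2$ is a local minimizer. It is $1/\varepsilon$ times farther from $A$ than $(A-A^T)/2$.

### 3.2. A matching lower bound

For Hermitian $H$ and real diagonal $\Delta$, the matrix $E=H+i\Delta$ satisfies $[E^*,E]=2i[H,\Delta]$. Therefore

$$q(H+i\Delta)=\|H\|_F^2+\|\Delta\|_F^2+2\langle H,i[\Delta,M]\rangle. \tag{3.1}$$

This gives a test for local optimality in which the size of the eigenvalue gaps plays no role.

**Lemma 3.3.** *Let $D$ be real diagonal with distinct entries, let $M$ be Hermitian, and let $A=D+[D,M]$. Suppose that, for some $\theta<1$, every real diagonal $\Delta$ satisfies $\|[\Delta,M]\|_F\le\theta\|\Delta\|_F$. Then $D$ is a strict local minimizer of $\|A-X\|_F$ over the complex normal matrices. Moreover, every input near $A$ has a local minimizer near $D$.*

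*Proof.* By (3.1), $q(H+i\Delta)\ge(1-\theta)\|H+i\Delta\|_F^2$. If $D+E$ is normal, then $[D,E-E^*]=-[E^*,E]$. Since the entries of $D$ are distinct, it follows that $E=H+i\Delta+O(\|E\|_F^2)$, with $H$ Hermitian and $\Delta$ real diagonal. Thus

$$q(E)\ge(1-\theta)\|E\|_F^2+O(\|E\|_F^3),$$

and (2.3) proves the first claim. For the second, minimize over the normal matrices in a small closed ball around $D$. By compactness, the minimum stays off the bounding sphere when the input is slightly perturbed. ∎

**Example 3.4.** Let $m\ge2$ and $p=\lfloor m/2\rfloor$, and let $\mathbf 1\in\mathbb R^m$ be the vector of ones. Set

$$D_0=I_p\oplus(-I_{m-p}),\qquad M_0=\frac{\mathbf 1\mathbf 1^T-I}{\sqrt{2m}},\qquad A_0=D_0+[D_0,M_0].$$

For $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_m)$ real,

$$\|[\Delta,M_0]\|_F^2=\frac1{2m}\sum_{j,k}(\delta_j-\delta_k)^2\le\|\Delta\|_F^2. \tag{3.2}$$

Let $u$ and $v$ be the normalized indicator vectors of the first $p$ and the last $m-p$ indices. Then

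$$[D_0,M_0]=\kappa_m(uv^T-vu^T),\qquad \kappa_m=\sqrt{\tfrac2m\lfloor m^2/4\rfloor}.$$

Put $F_0=uu^T-vv^T$. The matrix $A_0-F_0$ is the orthogonal direct sum of a skew-symmetric map on $\operatorname{span}(u,v)$ and a symmetric map on the complement. Hence it is normal, while

$$\|A_0-D_0\|_F=\sqrt2\,\kappa_m=\kappa_m\|F_0\|_F .$$

For $m=3$, this matrix has the same pattern as the one in [13, Remark 2.4], which is used there to show that a derogatory matrix can fail to be a local minimizer. Splitting the repeated eigenvalues along the real axis turns it into one.

**Theorem 3.5.** *For every $\kappa<\kappa_n=\sqrt{\frac2n\lfloor n^2/4\rfloor}$, there is a nonempty open set of inputs $A\in\mathbb C^{n\times n}$, each having a local minimizer $N$ with $\|A-N\|_F>\kappa\,\nu_F(A)$.*

*Proof.* Take $m=n$ in Example 3.4. Choose real diagonal matrices $D_\varepsilon$ with distinct entries, tending to $D_0$ as $\varepsilon\downarrow0$, and let

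$$A_\varepsilon=D_\varepsilon+(1-\varepsilon)[D_\varepsilon,M_0].$$

By (3.2) and Lemma 3.3, $D_\varepsilon$ is a local minimizer for $A_\varepsilon$. Moreover, $\|A_\varepsilon-D_\varepsilon\|_F\to\sqrt2\,\kappa_n$ and $\nu_F(A_\varepsilon)\to\nu_F(A_0)\le\sqrt2$. Fix a small $\varepsilon$ and use the last claim of Lemma 3.3. ∎

This completes the proof of (1.1). Among local minimizers with collinear eigenvalues, even the leading constant of the example is optimal.

**Proposition 3.6.** *If $Q$ is a second-order point and $d_1,\dots,d_n$ lie on a line, then*

$$\|A-N(Q)\|_F^2\le\big(\tfrac n2+7\big)\nu_F(A)^2 .$$

*Proof.* Shifting $A$ and multiplying it by a phase, we may assume that $D$ is real. Then $R$ is skew-Hermitian. For real diagonal $\Delta$, the Hermitian matrix $H=-i[\Delta,M]$ vanishes wherever $d_j=d_k$. Hence it equals $[D,\Omega]$ for some skew-Hermitian $\Omega$. By (2.4) and (3.1),

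$$\|[\Delta,M]\|_F\le\|\Delta\|_F. \tag{3.3}$$

Separating real and imaginary parts extends (3.3) to complex diagonal $\Delta$.

Write a normal matrix nearest to $B$ as $H'+R'$, with commuting Hermitian and skew-Hermitian parts. Put $\alpha=\|D-H'\|_F$ and $\beta=\|R-R'\|_F$, so that $\alpha^2+\beta^2=\nu_F(A)^2$. Fix $h>\sqrt2\,\alpha$. Any two eigenvalues of $D-H'$ differ by at most $h$, so

$$\|[D,R']\|_F=\|[D-H',R']\|_F\le h\|R'\|_F .$$

Let $\varphi(t)=\sin(\pi t/2)/t$, with $\varphi(0)=\pi/2$, and let $\Phi_{jk}=\varphi((d_j-d_k)/h)$. With $\Delta=e^{i\pi D/h}$, inequality (3.3) reads $\|\Phi\circ R\|_F\le h\sqrt n/2$. The identity

$$\cos\frac{\pi t}2=\frac{1-t^2}2\int_{-\pi/2}^{\pi/2}\cos\xi\,\cos(t\xi)\,d\xi$$

gives $|\cos(\pi t/2)|\le|1-t^2|$, and hence $\varphi(t)^2\ge2-t^2$. Therefore

$$\|\Phi\circ R'\|_F^2\ge2\|R'\|_F^2-h^{-2}\|[D,R']\|_F^2\ge\|R'\|_F^2 .$$

Since $|\varphi|\le\pi/2$, we conclude that

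$$\|R\|_F\le\beta+\|\Phi\circ R'\|_F\le(1+\pi/2)\beta+h\sqrt n/2 .$$

Let $h\downarrow\sqrt2\,\alpha$, and use the Cauchy–Schwarz inequality with $(1+\pi/2)^2<7$. ∎

## 4. A bound in terms of the spectral distance

### 4.1. The Frobenius norm of the multiplier

Since $\|[F,M]\|_F\le2\|F\|_2\|M\|_F$, inequality (1.2) will follow from a bound on $\|M\|_F$. Such a bound is similar in spirit to the ellipsoidal bound on the Gribov region in gauge theory [2].

The difficulty is the term $y^*My-x^*Mx$ in (2.5). In Theorem 3.1 it was controlled by using an extreme eigenvector. Here we use Lemma 4.1, which turns a one-sided matrix inequality into a bound on the Schatten norm $\|G\|_{S_3}=(\operatorname{tr}|G|^3)^{1/3}$.

**Lemma 4.1.** *Let $Z$ be normal, let $K$ be Hermitian, and let $G=\frac12(ZKZ^*-Z^*KZ)$. If $G\succeq-\gamma I$ with $\gamma\ge0$, then*

$$\|G\|_{S_3}^3\le3\gamma\|Z\|_2^4\|K\|_F^2 .$$

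*Proof.* Put $H=\frac12(ZKZ^*+Z^*KZ)$. Since $Z^*Z=ZZ^*$, the matrices $H+G=ZKZ^*$ and $H-G=Z^*KZ$ have equal traces of all powers. The squares give $\operatorname{tr}(GH)=0$, and the cubes give

$$\operatorname{tr}G^3=-3\operatorname{tr}(GH^2)\le3\gamma\|H\|_F^2 .$$

For $\lambda\ge-\gamma$ we have $|\lambda|^3\le\lambda^3+2\gamma\lambda^2$. Hence

$$\operatorname{tr}|G|^3\le3\gamma(\|H\|_F^2+\|G\|_F^2)=3\gamma\|ZKZ^*\|_F^2\le3\gamma\|Z\|_2^4\|K\|_F^2 .\qquad∎$$

Lemma 4.2 treats one length scale among the points $d_j$. The estimate is uniform even when the points are nearly collinear, because the area of a reference triangle cancels in the proof.

**Lemma 4.2.** *Let $Q$ be a second-order point, let $r>0$, and let $J$ be a set of indices with $|d_k-d_l|\le r$ for all $k,l\in J$. Let $0\le\eta\le r/n$. Form $K$ from the principal submatrix of $M$ on $J$ by setting to zero the entries with $|d_k-d_l|\le\eta$. Then*

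$$\sum_{j\in J}\Big(\sum_{k\in J}|d_k-d_j|^2|K_{kj}|^2\Big)^2\le1300\,r^4\|K\|_F^2 .$$

*Proof.* Scaling $A$ does not change $M$, so assume $r=1$. Restrict all matrices and vectors to $J$; inequality (2.5) remains valid. Let

$$\omega(j,k,l)=\Im\big((d_k-d_j)\overline{(d_l-d_j)}\big).$$

This is twice a signed area of the triangle $d_j,d_k,d_l$. It is alternating, and it is real affine in each vertex. Define Hermitian matrices $G_j$ by $(G_j)_{kl}=i\,\omega(j,k,l)K_{kl}$.

In (2.5),

$$y^*My-x^*Mx=2\sum_{k,l}\bar z_k\,i\,\omega(j,k,l)M_{kl}\,z_l .$$

We have $|\omega(j,k,l)|\le|d_k-d_l|$ and $|M_{kl}|\le1$. Replacing $M$ by $K$ therefore changes the matrix in this sum by at most $1/n$ in each entry, hence by at most $1$ in spectral norm. Consequently,

$$|m_j^*(D-d_jI)^*z|^2\le4\|z\|^2+2z^*G_jz. \tag{4.1}$$

In particular, $G_j\succeq-2I$.

Let $S=[D,K]$, with columns $z_j=(D-d_jI)Ke_j$. Then

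$$m_j^*(D-d_jI)^*z_j=\sum_k|d_k-d_j|^2|K_{kj}|^2=\|z_j\|^2 .$$

Substitute $z=z_j$ in (4.1) and sum over $j$. Since $\|S\|_F\le\|K\|_F$,

$$\sum_j\|z_j\|^4\le4\|K\|_F^2+2\sum_jz_j^*G_jz_j. \tag{4.2}$$

If the points are collinear, every $G_j$ vanishes and we are done. Otherwise, relabel so that $w=\omega(1,2,3)>0$ is the maximum of $|\omega|$ on $J^3$. Let $P_1,P_2,P_3$ be the diagonal matrices listing the barycentric coordinates of the points $d_k$ with respect to $d_1,d_2,d_3$. They sum to $I$. Their entries are ratios of signed areas, so the maximality of $w$ gives $\|P_a\|_2\le1$. Expanding $d_k-d_1$ and $d_l-d_1$ in these coordinates, we find

$$G_1=iw(P_2KP_3-P_3KP_2), \tag{4.3}$$

and cyclically for $G_2$ and $G_3$.

Apply Lemma 4.1 to $Z=P_3+iP_2$ and the Hermitian matrix $wK$, with $\gamma=2$, and do the same cyclically. Since $\|Z\|_2^4\le4$, the number $\tau=\max_{a\le3}\|G_a\|_{S_3}$ satisfies

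$$\tau^3\le24w^2\|K\|_F^2 .$$

Formula (4.3) also gives $G_1-G_3=iw[P_2,K]$ and $G_2-G_1=iw[P_3,K]$. As $D=d_1I+(d_2-d_1)P_2+(d_3-d_1)P_3$, it follows that

$$iwS=(d_2-d_3)G_1+(d_3-d_1)G_2+(d_1-d_2)G_3 .$$

Hence $\|S\|_{S_3}\le3\tau/w$.

Finally, $G_j=\sum_{a=1}^3(P_a)_{jj}G_a$, because $\omega$ is affine in its first vertex. Hölder's inequality yields

$$\sum_jz_j^*G_jz_j=\sum_{a=1}^3\operatorname{tr}(P_aS^*G_aS)\le3\tau\|S\|_{S_3}^2\le\frac{27\tau^3}{w^2}\le648\|K\|_F^2 .$$

Insert this in (4.2). ∎

The points $d_j$ may occupy many scales. To sum over them, we use the telescoping of ball-growth ratios familiar from metric embeddings [3].

**Theorem 4.3.** *For every $A\in\mathbb C^{n\times n}$ and every second-order point $Q$ of $f_A$,*

$$\|M\|_F\le C\sqrt n\,\log n\qquad\text{and}\qquad\|A-N(Q)\|_F\le C\sqrt n\,\log n\;\nu_2(A).$$

*In particular, every local minimizer of the distance satisfies (1.2).*

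*Proof.* For $t\in\mathbb Z$, set

$$a_{j,t}=\sum_{k:\ 2^{t-1}<|d_k-d_j|\le2^t}|M_{kj}|^2,\qquad\text{so that}\qquad\|M\|_F^2=\sum_{j,t}a_{j,t}.$$

Fix $t$ and tile the plane with half-open squares of side $2^t$. For each square, let $J$ consist of the indices whose points lie in it or in its eight neighbors. Apply Lemma 4.2 with $r=5\cdot2^t$ and $\eta=2^t/n\le2^{t-1}$. If $d_j$ lies in the central square, the inner sum in that lemma is at least $4^{t-1}a_{j,t}$. Each pair of indices belongs to at most nine sets $J$, so

$$\sum_ja_{j,t}^2\le C\sum_{k,l:\ 2^t/n<|d_k-d_l|\le5\cdot2^t}|M_{kl}|^2 .$$

A given pair appears on the right for at most $\log_2(10n)$ values of $t$. Therefore

$$\sum_{j,t}a_{j,t}^2\le C\log n\,\|M\|_F^2. \tag{4.4}$$

Let $n_j(t)=\#\{k:|d_k-d_j|\le2^t\}$, and call $(j,t)$ *active* if $n_j(t+1)\ge2n_j(t-2)$. For each $j$, telescoping gives

$$\sum_t\log_2\frac{n_j(t+1)}{n_j(t-2)}\le3\log_2n .$$

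All terms are nonnegative, so there are at most $3n\log_2n$ active pairs.

Suppose that $2^{t-1}<|d_j-d_k|\le2^t$. The closed discs of radius $2^{t-2}$ around $d_j$ and $d_k$ are disjoint, and both lie in the disc of radius $2^{t+1}$ around either point. The index whose small disc contains fewer points (either one, in a tie) is thus active at $t$. Since $|M_{jk}|=|M_{kj}|$, the Cauchy–Schwarz inequality and (4.4) give

$$\|M\|_F^2\le2\sum_{(j,t)\text{ active}}a_{j,t}\le C\sqrt n\,\log n\,\|M\|_F .$$

This is the first bound. The second follows from Proposition 2.2, choosing $\|F\|_2=\nu_2(A)$ and using $\|F\|_F\le\sqrt n\|F\|_2$. ∎

**Remark 4.4.** Let $X$ be normal, and let $A-X$ have stable rank $\varrho=\|A-X\|_F^2/\|A-X\|_2^2$. Theorem 4.3 gives

$$\|A-N(Q)\|_F\le C\sqrt{n/\varrho}\,\log n\,\|A-X\|_F .$$

Only the logarithm could be removed. Indeed, let $n=\ell m$ with $m$ even, and take the direct sum of $\ell$ copies of Example 3.4. Inequality (3.2) survives direct sums, so we can perturb as in Theorem 3.5. In the limit,

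$$\|A-N\|_F=\sqrt n,\qquad\|A-X\|_2=1,\qquad\varrho=2\ell .$$

**Remark 4.5.** A Schur basis can violate (1.2). Let $A$ have superdiagonal entries $\sqrt{j(n-j)}$ and zeros elsewhere. Then $\|[A^*,A]\|_2\le n$. Kachkovskiy and Safarov [9] proved that $\nu_2(A)\le C\|[A^*,A]\|_2^{1/2}$ for every matrix, so here $\nu_2(A)\le C\sqrt n$. As $A$ is nilpotent, every Schur basis has $N(Q)=0$. Its error is therefore $\sqrt{(n^3-n)/6}\ge cn\,\nu_2(A)$.

### 4.2. Normal matrices with Gaussian noise

Noisy normal matrices are among the test inputs of [13]. For them, Theorem 4.3 rules out the behavior of Example 3.4.

**Corollary 4.6.** *Let $A=X+E$, where $X$ is any normal matrix and $E$ has independent, circularly symmetric complex Gaussian entries of variance $\sigma^2>0$. With probability at least $1-Ce^{-cn}$, every second-order point $Q$ of $f_A$ satisfies*

$$\|A-N(Q)\|_F\le C\log n\;\nu_F(A).$$

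*Proof.* By scaling and unitary invariance, assume $\sigma^2=1/n$ and $X=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We use two standard facts [16, Theorems 4.4.5 and 5.2.2]. For $t\ge0$ and any function $\psi$ that is $1$-Lipschitz in the Frobenius norm,

$$\Pr\{\|E\|_2>C(1+t)\}\le4e^{-nt^2},\qquad\Pr\{|\psi(E)-\mathbb E\psi(E)|>t\}\le2e^{-cnt^2}. \tag{4.5}$$

The first gives $\nu_2(A)\le C$ with the required probability. By Theorem 4.3, it remains to show that $\nu:=\nu_F(A)\ge c\sqrt n$ with that probability.

Define

$$W=[A^*,A],\qquad \Psi_{jk}=\frac1{1+|\lambda_j-\lambda_k|^2},\qquad Y=\Psi\circ W,\qquad T=g_Y(A)=\sum_{j,k}\Psi_{jk}|W_{jk}|^2 .$$

Both $\|Y\|_F^2$ and $\|[X,Y]\|_F^2$ are at most $T$. Thus (2.2) gives

$$T\le2(1+2\|E\|_2)\sqrt T\,\nu+2\|Y\|_2\nu^2 .$$

It follows that $T\le\Gamma\nu^2$, where $\Gamma=4(1+2\|E\|_2)^2+4\|Y\|_2$.

For $j\ne k$,

$$W_{jk}=\overline{(\lambda_j-\lambda_k)}E_{jk}-(\lambda_j-\lambda_k)\overline{E_{kj}}+(E^*E)_{jk}-(EE^*)_{jk}.$$

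The four terms are centered and uncorrelated, and each of the last two has variance $1/n$. Hence $\Psi_{jk}\mathbb E|W_{jk}|^2=2/n$, and $\mathbb ET\ge2(n-1)$.

Next, $Y=Z+Z^*+\Psi\circ[E^*,E]$, where $Z=\Psi\circ[X^*,E]$ has independent Gaussian entries of variance at most $1/n$. Adding independent Gaussians to reach variance $1/n$ and applying Jensen's inequality, we get $\mathbb E\|Z\|_2^2\le\mathbb E\|E\|_2^2$.

The matrix $\Psi$ has unit diagonal. It is positive semidefinite, since $\Psi_{jk}=\int_0^\infty e^{-t}e^{-t|\lambda_j-\lambda_k|^2}dt$ is a mixture of Gaussian kernels. Entrywise multiplication by such a matrix does not increase the spectral norm [8, Section 5.5]. Thus $\|\Psi\circ[E^*,E]\|_2\le\|E\|_2^2$, and (4.5) gives $\mathbb E\Gamma^2\le C$.

By the Cauchy–Schwarz inequality, $\mathbb E\nu^4\ge(\mathbb ET)^2/\mathbb E\Gamma^2\ge cn^2$. Since $\nu$ is a $1$-Lipschitz function of $E$, (4.5) implies

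$$\mathbb E\nu\ge(\mathbb E\nu^4)^{1/4}-C/\sqrt n\ge c\sqrt n$$

for large $n$. It also gives $\nu\ge\frac12\mathbb E\nu$ with probability at least $1-2e^{-cn^2}$. Small $n$ are absorbed by the constant in the probability bound. ∎

## 5. Conclusions

The worst local minimizer of the nearest normal matrix problem loses a factor of exact order $\sqrt n$. A loss of this order requires the input to differ from its nearest normal matrix by a perturbation of stable rank $O(\log^2 n)$. Under Gaussian noise the loss is at most logarithmic. These statements concern exact local minimizers and second-order points, and do not bound the time needed to find them.

Two quantitative questions remain. We do not know whether $\rho_n\sim\sqrt{n/2}$, which we proved only for minimizers with collinear eigenvalues. We also do not know whether the logarithm in Theorem 4.3 is necessary. A bound $\|M\|_F=O(\sqrt n)$ would remove it and give a constant factor in Corollary 4.6.
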